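\documentclass[reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\Cov}{\operatorname{Cov}}

\title[Beyond the quadratic error bound]{Beyond the Quadratic Error Bound for Multidimensional Discrete Scan Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Am\u arioarei and Preda approximate the distribution of the three-dimensional scan statistic from eight boxes of at most three window lengths. Their error bound is at least of order $Np^2$, where $N$ is the volume of the region in windows and $p$ is a local exceedance probability. For i.i.d.\ fields with exponential moments and small $p$, we obtain a higher power of $p$ by extrapolating from boxes of nearly equal sizes. For Gaussian fields, boxes of about $\sigma\ge2$ window lengths give the error $Np^{8\sigma/9}$ up to logarithmic factors, uniformly in the window. Three window lengths thus give the exponent $8/3$, and we prove that it is sharp for this approximation. We also obtain explicit exponents larger than $2$ for Poisson fields, and for binomial fields with thresholds below a quarter of the largest window count. The constants depend only on the dimension and are not evaluated.
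\end{abstract}

\maketitle

\section{Introduction}

Let $(X_i)_{i\in\ZZ^d}$ be independent and identically distributed real random variables with finite mean. The main case is $d=3$, but any $d\ge1$ is allowed. Fix integers $m_1,\dots,m_d\ge2$ and put $w=m_1\cdots m_d$. The window with corner $i$ and its sum are
\[
W_i=\prod_{j=1}^d\{i_j,\dots,i_j+m_j-1\},\qquad Y_i=\sum_{z\in W_i}X_z .
\]
For $T=(T_1,\dots,T_d)$, the scan statistic $S(T)$ is the largest $Y_i$ over the windows contained in $\prod_j\{1,\dots,T_j\}$. Its distribution function
\[
Q(T)=\PP(S(T)\le n)
\]
gives the level of the scan test for a cluster. We say that a window \emph{exceeds} if $Y_i>n$, and we write
\[
p=1-Q\bigl(2(m_1-1),\dots,2(m_d-1)\bigr),\qquad N=\prod_{j=1}^d\frac{T_j}{m_j}.
\]

It is usual to approximate $Q(T)$ from its values on small boxes. Product formulas of this kind were given by \citet{Naus} and \citet{GN} on the line, by \citet{CG} in the plane, and by \citet{GGS} in three dimensions.

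Error bounds come from a theorem of \citet{Haiman} on the maximum of a stationary $1$-dependent sequence, improved by \citet{Am12}. \citet{AP} apply this theorem once in each of three directions. They use the eight boxes with sides $2(m_j-1)$ or $3(m_j-1)$, and their bound is at least of order $Np^2$. Extensions are given in \citet{Am14} and \citet{AP14}. The inequality of \citet{JR} also has a quadratic error term. Higher orders have required larger boxes: on the line, \citet[Theorem 2.5]{Am12} reaches $p^3$ with five window lengths. Expansions of any order for rare events with a dependency graph are studied by \citet{Barvinok} and \citet{MW}.

These bounds use the independence of disjoint windows, but not the size of the overlap between two windows. We use both. The error is governed by chains of overlapping exceedances that are too long to fit in the small boxes. A chain with large overlaps needs many windows, while a chain with small overlaps consists of nearly independent events. Balancing these two costs gives Theorem~\ref{th:main}, which has the following consequences as $p\to0$.
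\begin{itemize}
\item For Gaussian fields, boxes of about $\sigma\ge2$ window lengths give $\log Q(T)$ with error $Np^{8\sigma/9}$, up to logarithms, uniformly in the window. Three window lengths give $p^{8/3}$ in place of $p^2$, and five give $p^{40/9}$ in place of $p^3$.
\item For Poisson fields, and for binomial fields with $n+1$ at most a quarter of the number of trials in a window, about three window lengths give an explicit exponent larger than $2$.
\item For any fixed nondegenerate law with all exponential moments, the exponent $8\sigma/9-o(1)$ holds at moderate deviation thresholds.
\item For Gaussian fields and $\sigma=3,\frac92,6,\dots$, the exponent $8\sigma/9$ cannot be increased for our approximation.
\end{itemize}
At the usual critical values $p$ is of order $1/N$. There the Gaussian error from eight boxes is $N^{-5/3}$ up to logarithms, whereas a quadratic bound gives at best $N^{-1}$.

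Section~\ref{se:method} states and proves the general bound. Section~\ref{se:models} computes the exponents for particular models, Section~\ref{se:sharp} proves sharpness, and Section~\ref{se:concl} discusses the limits of the result.

\section{Methodology}\label{se:method}

Choose a real number $K\ge1$, put $h_j=\lceil m_j/K\rceil$, and choose integers $b_j\ge m_j$. For $T_j\ge b_j$ let $\lambda_j=(T_j-b_j)/h_j$, and define $A(T)$ by
\begin{equation}\label{eq:A}
\log A(T)=\sum_{e\in\{0,1\}^d}\ \prod_{j=1}^d\lambda_j^{e_j}(1-\lambda_j)^{1-e_j}\ \log Q(b_1+e_1h_1,\dots,b_d+e_dh_d).
\end{equation}
Thus $\log Q$ is extrapolated linearly in each coordinate, from eight values when $d=3$. No divisibility condition is imposed on $T$. The formula is of the classical product type, and is also the finite lattice method of \citet{dNE}. What is new is its error bound.

Let $Y$ be a window sum. Put $x=n-\EE Y$, or $x=n+1-\EE Y$ if $n$ and the $X_i$ are integers. In both cases an exceedance implies $Y-\EE Y\ge x$. Define
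\[
\Lambda(\theta)=\log\EE e^{\theta(X_0-\EE X_0)},\qquad \psi(\theta)=w\Lambda(\theta).
\]
For $\theta>0$ with $\psi(2\theta)<\infty$, set
\begin{equation}\label{eq:rho}
\rho=\psi(2\theta)-2\psi(\theta),\qquad \tau=\theta x-\psi(2\theta)+\psi(\theta).
\end{equation}
By convexity $\psi\ge0$ and $\rho\ge0$. Note that $\rho+\tau=\theta x-\psi(\theta)$.

\begin{theorem}\label{th:main}
There is a constant $C_0$, depending only on $d$, with the following property. Let $\theta>0$ and $K\ge1$ satisfy $\psi(2\theta)<\infty$ and
\begin{equation}\label{eq:hyp}
\tau\ge0,\qquad K\ge\min\{\psi(2\theta),\max_jm_j\},\qquad (2K)^{C_0}\le e^{\rho+\tau}.
\end{equation}
Let the real number $\sigma\ge2$ and the integer $k\ge1$ satisfy, for all $j$,
\begin{equation}\label{eq:box}
\sigma m_j-2\le b_j\le2\sigma m_j,\qquad (k-1)(m_j+h_j-2)\le b_j .
\end{equation}
Then, for every $T$ with $T_j\ge b_j$,
\begin{equation}\label{eq:main}
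|\log Q(T)-\log A(T)|\le N\,(2K)^{C_0\sigma}\,e^{-\sigma\rho-k\tau}.
\end{equation}
\end{theorem}

The proof has three steps. We bound the probability of a chain of exceedances, express conditional covariances through such chains, and sum these covariances across a slab. Throughout, $C$ and $c$ are positive constants that depend only on $d$ and may change from line to line.

We often use the inequality of \citet{Harris}: two events that are both increasing, or both decreasing, in a family of independent variables are positively correlated. Its use for scanning problems goes back at least to \citet{Janson}.

\subsection{Chains of exceedances}

We work in the first direction; the others are treated in the same way. Windows are identified with their corners. Put $m_j^+=m_j+h_j-1$.

Partition $\ZZ^d$ into a grid of boxes of corners with sides $h_1,m_2,\dots,m_d$, one of which starts at $(1,\dots,1)$. These boxes are called \emph{slices}. A \emph{column} is a line of slices in the first direction. Divide each column into \emph{blocks} of $\lfloor m_1/h_1\rfloor$ consecutive slices.

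The \emph{support} of a slice $s$ is the union of its windows. Its projection on the first axis is an interval $I_s$ of $m_1^+$ integers. Two slices \emph{touch} if their supports meet, and connectedness refers to this relation. The following facts are immediate.
\begin{enumerate}
\item[(G1)] A slice touches at most $CK$ slices, and these lie in at most $C$ blocks.
\item[(G2)] Any two slices of a block touch, and the union of their supports contains the support of every slice between them.
\end{enumerate}
Let $B_s$ be the event that some window of $s$ exceeds. Put $\bar p=\PP(B_s)$ and $B_\Gamma=\bigcap_{s\in\Gamma}B_s$.

\begin{lemma}\label{le:chain}
Assume the first two conditions of \eqref{eq:hyp}. Then
\begin{equation}\label{eq:pbar}
\bar p\le CK^{d-1}e^{-\rho-\tau},\qquad p\le CK^de^{-\rho-\tau}.
\end{equation}
Assume also \eqref{eq:box}. If $\Gamma$ is a connected set of slices whose intervals cover $[0,b_1+1]$, then
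\begin{equation}\label{eq:chain}
\PP(B_\Gamma)\le(CK^{d-1})^{|\Gamma|}\,e^{-\sigma\rho-k\tau}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\Sigma(R)=\sum_{z\in R}(X_z-\EE X_z)$. Let $P$ be a box, and let $R$ range over the sub-boxes anchored at a given corner of $P$, including the empty one. For $t>0$ and $r>1$, the process $e^{t\Sigma(R)/r}$ is a positive $d$-parameter submartingale. The inequality of \citet{Cairoli}, which is Doob's $L^r$ inequality applied in each coordinate, gives
\[
\EE\max_Re^{t\Sigma(R)}\le\Bigl(\frac r{r-1}\Bigr)^{dr}\EE e^{t\Sigma(P)}.
\]
Letting $r\to\infty$, we may replace the constant by $e^d$.

Call a box of corners with sides $h_1,\dots,h_d$ a \emph{group}. The windows of a group $g$ have a common cell, and their union is a box with sides $m_j^+$. Split this box at the common cell into $2^d$ disjoint orthants. Let $J$ be a subinterval of its projection on the first axis, and let $P_J=J\times\ZZ^{d-1}$. In the part of each orthant that lies in $P_J$, the traces of the windows of $g$ are anchored at one corner. The orthants are independent. Hence $M_{g,J}=\max_{i\in g}\Sigma(W_i\cap P_J)$ satisfies
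\begin{equation}\label{eq:max}
\EE e^{tM_{g,J}}\le C\exp\bigl(v|J|\Lambda(t)\bigr),\qquad v=m_2^+\cdots m_d^+ .
\end{equation}

Put $\kappa=vm_1^+/w-1$. We have $\kappa\le2^d/K$, and $\kappa=0$ if $K\ge\max_jm_j$. So \eqref{eq:hyp} gives
\begin{equation}\label{eq:kappa}
\kappa\,\psi(2\theta)\le2^d .
\end{equation}
By \eqref{eq:max} and Markov's inequality, a group contains an exceedance with probability at most
\[
Ce^{-\theta x+(1+\kappa)\psi(\theta)}\le Ce^{-\rho-\tau}.
\]
A slice is covered by at most $(2K)^{d-1}$ groups with the same interval, and the corners involved in $p$ are covered by at most $(2K)^d$ groups. This proves \eqref{eq:pbar}.

For \eqref{eq:chain}, take a shortest sequence $s_1,\dots,s_\ell$ in $\Gamma$ such that $0\in I_{s_1}$, $b_1+1\in I_{s_\ell}$, and consecutive intervals intersect. Nonconsecutive intervals are then disjoint, so no point is covered more than twice. The union is an interval whose cardinality $L$ satisfies
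\[
\sigma m_1\le b_1+2\le L\le\ell(m_1^+-1)+1 .
\]
Therefore $\ell\ge k$ by \eqref{eq:box}. Exactly $\ell m_1^+-L$ points are covered twice, and $2L-\ell m_1^+$ points are covered once.

For each $l$, choose one of the groups $g_l$ covering $s_l$. Cut the union at the endpoints of the intervals into at most $2\ell-1$ pieces $J$. The strips $P_J$ are independent, and
\[
\sum_l\max_{i\in g_l}\Sigma(W_i)\le\sum_J\ \sum_{l:\,J\subset I_{s_l}}M_{g_l,J}.
\]
On a piece covered once, use \eqref{eq:max} with $t=\theta$. On a piece covered twice, use the Cauchy--Schwarz inequality and \eqref{eq:max} with $t=2\theta$. The probability that every $g_l$ contains an exceedance is then at most $C^\ell e^{-\ell\theta x+\Xi}$, where
\begin{align*}
\Xi&=v(2L-\ell m_1^+)\Lambda(\theta)+v(\ell m_1^+-L)\Lambda(2\theta)\\
&=\ell(1+\kappa)\bigl(\psi(2\theta)-\psi(\theta)\bigr)-\frac{vL}{w}\,\rho .
\end{align*}
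Since $vL\ge\sigma w$, \eqref{eq:kappa} gives $-\ell\theta x+\Xi\le2^d\ell-\ell\tau-\sigma\rho$. Finally, sum over the choices of the groups, and use $\tau\ge0$ and $k\le\ell\le|\Gamma|$.
\end{proof}

\subsection{Conditional covariances}

The next lemma uses the standard device of two independent copies. A plain expansion would produce about $2^K$ terms for each block. We avoid this by keeping only the extreme slices of each block and resumming the others, in the spirit of the lace expansion of \citet{BS}.

\begin{lemma}\label{le:cov}
Suppose that $K\bar p\le1/2$. Let $\mathcal W$ be a finite set of windows, and let $\mu$ be the law of the field given that no window of $\mathcal W$ exceeds. For $l=0,1$, let $\chi_l$ be the indicator of an exceedance in a given subset of a slice $s_l$. Then
\[
|\Cov_\mu(\chi_0,\chi_1)|\le\sum_\Gamma C^{|\Gamma|}\,\PP(B_\Gamma).
\]
The sum runs over the connected sets $\Gamma$ that contain $s_0$ and $s_1$, have at most four slices in each block, and whose other slices meet $\mathcal W$.
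\end{lemma}

\begin{proof}
Let $Z$ be the probability that no window of $\mathcal W$ exceeds; it is positive by Harris's inequality. Take an independent copy $X'$ of the field, and mark its functions with a prime. For a slice $s$ meeting $\mathcal W$, let $\xi_s$ be the indicator that some window of $s\cap\mathcal W$ exceeds in $X$ or in $X'$. Then
\begin{align*}
2Z^2\Cov_\mu(\chi_0,\chi_1)&=\EE\Bigl[(\chi_0-\chi_0')(\chi_1-\chi_1')\prod_s(1-\xi_s)\Bigr]\\
&=\sum_R(-1)^{|R|}\,\EE\Bigl[(\chi_0-\chi_0')(\chi_1-\chi_1')\prod_{s\in R}\xi_s\Bigr].
\end{align*}

Suppose that $s_0$ and $s_1$ lie in different components of $R\cup\{s_0,s_1\}$. Exchange $X$ and $X'$ on the supports of the component of $s_0$. This preserves the law and changes the sign of the integrand, so the term vanishes.

Otherwise write $R=R_1\cup R_2$, where $R_1$ is the part of $R$ in the common component of $s_0$ and $s_1$. Let $R_0$ consist of the first and the last slice of $R_1$ in each block, and put $\Gamma=R_0\cup\{s_0,s_1\}$. By (G2), the sets $\Gamma$ and $R_1\cup\{s_0,s_1\}$ have the same union of supports, and one is connected if and only if the other is.

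Fix $R_0$. The set $R_2$ is an arbitrary set of slices meeting $\mathcal W$ and not touching $\Gamma$. By independence, summing over $R_2$ gives the factor $Z_\Gamma^2$, where $Z_\Gamma$ is the probability of no exceedance among the windows of $\mathcal W$ in those slices. The set $R_1\setminus R_0$ is an arbitrary set of slices meeting $\mathcal W$ that lie strictly between two slices of $R_0$ in the same block. Summing over it gives a product of factors $1-\xi_s$, which lies in $[0,1]$.

The contribution of $R_0$ is therefore at most $Z_\Gamma^2$ times the probability that, for each $s\in\Gamma$, the event $B_s$ occurs in $X$ or in $X'$. By Harris's inequality this probability is at most
\[
\sum_{\Gamma'\subset\Gamma}\PP(B_{\Gamma'})\,\PP(B_{\Gamma\setminus\Gamma'})\le2^{|\Gamma|}\,\PP(B_\Gamma).
\]
Harris's inequality and (G1) also give
\[
Z\ge Z_\Gamma(1-\bar p)^{CK|\Gamma|}\ge Z_\Gamma\,2^{-C|\Gamma|}.
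\]
Each $\Gamma$ comes from at most four sets $R_0$, and the lemma follows.
\end{proof}

\subsection{Computing the approximation error}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Put $\varepsilon=e^{-\rho-\tau}$ and $\delta=e^{-\sigma\rho-k\tau}$. By \eqref{eq:box} we have $k\le4\sigma+1\le5\sigma$, so $\varepsilon^{5\sigma}\le\delta$. If $C_0$ is large, \eqref{eq:hyp} and \eqref{eq:pbar} give $K\bar p\le1/2$.

Fix $T_j\ge m_j$ for $j\ge2$. Write $b=b_1$, $h=h_1$,
\[
f(t)=\log Q(t,T_2,\dots,T_d),\qquad N_1=\prod_{j\ge2}T_j/m_j .
\]
We claim that for all integers $\alpha,\beta\ge0$,
\begin{equation}\label{eq:slab}
|f(\alpha+b+\beta)-f(\alpha+b)-f(b+\beta)+f(b)|\le N_1(2K)^{C\sigma}\delta .
\end{equation}

Place the longest box so that its first coordinate runs over $[1-\alpha,b+\beta]$. Let $U$ be the set of its windows that reach a coordinate at most $0$. Let $V$ be the set of those that reach a coordinate at least $b+1$, and let $M$ be the set of the others. The three sets are disjoint. Let $q(\cdot)$ denote the probability of no exceedance in a set of windows. The expression inside the absolute value in \eqref{eq:slab} is
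\begin{equation}\label{eq:D}
D=\log\frac{q(U\cup M\cup V)\,q(M)}{q(U\cup M)\,q(M\cup V)} .
\end{equation}

List the nonempty intersections of $U$ with slices as $U_1,U_2,\dots$, and those of $V$ as $V_1,V_2,\dots$. Let $G_r$ and $G'_t$ be the events of no exceedance in $U_r$ and in $V_t$. Let $\mu_{rt}$ be the law given no exceedance in $M$, $U_1,\dots,U_{r-1}$ and $V_1,\dots,V_{t-1}$. Telescoping in both indices gives
\[
D=\sum_{r,t}\log\frac{\mu_{rt}(G_r\cap G'_t)}{\mu_{rt}(G_r)\,\mu_{rt}(G'_t)} .
\]
By Harris's inequality, each numerator and each denominator is at least $(1-\bar p)^2\ge1/4$. So each term is at most four times a covariance in absolute value, and Lemma~\ref{le:cov} applies.

Every set $\Gamma$ that arises is connected, and its intervals cover $[0,b+1]$. It therefore contains one of the at most $CKN_1$ slices that satisfy $0\in I_s$ and lie in a column meeting the set of corners of the box. By (G1), a given slice belongs to at most $(CK)^\nu$ connected sets of size $\nu$. Each such set occurs for at most $\nu^2$ pairs $(r,t)$.

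Since $\Gamma$ has at most four slices in each block, (G1) shows that it contains at least $c|\Gamma|$ slices with disjoint supports. Hence $\PP(B_\Gamma)\le\bar p^{\,c|\Gamma|}$. Together with Lemma~\ref{le:chain}, this gives constants $C_1,c_1>0$, depending only on $d$, such that
\[
|D|\le N_1\sum_{\nu\ge1}(2K)^{C_1\nu}\min\{\varepsilon^{c_1\nu},\delta\}.
\]
If $C_0$ is large, then $(2K)^{C_1}\varepsilon^{c_1/2}\le1/2$. Put $\nu_0=\lceil10\sigma/c_1\rceil$. The terms with $\nu\ge\nu_0$ have sum at most $\varepsilon^{5\sigma}\le\delta$. The other terms have sum at most $\nu_0(2K)^{C_1\nu_0}\delta$. This proves \eqref{eq:slab}.

Let $\eta$ be the right-hand side of \eqref{eq:slab}, and let $g(\alpha)=f(b+\alpha)-f(b)$. Then $|g(\alpha+\beta)-g(\alpha)-g(\beta)|\le\eta$, so
\[
|g(\alpha h)-\alpha g(h)|\le\alpha\eta,\qquad |g(\alpha h)-hg(\alpha)|\le h\eta .
\]
Taking $\alpha=T_1-b$, we obtain
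\begin{equation}\label{eq:one}
|f(T_1)-(1-\lambda_1)f(b)-\lambda_1f(b+h)|\le(1+\lambda_1)\eta\le\frac{KT_1}{m_1}\,\eta .
\end{equation}

Let $\mathcal L_j$ denote linear extrapolation in the $j$th coordinate from the sides $b_j$ and $b_j+h_j$. Then $\log A=\mathcal L_1\cdots\mathcal L_d\log Q$, and
\[
\log Q-\log A=\sum_{j=1}^d\mathcal L_1\cdots\mathcal L_{j-1}(\mathrm{Id}-\mathcal L_j)\log Q .
\]
The two weights of $\mathcal L_i$ have absolute values with sum at most $2KT_i/m_i$. The sides at which they evaluate are at most $3\sigma m_i$. Apply \eqref{eq:one} in direction $j$ to the $j$th term. The total is at most $d(6K\sigma)^dN(2K)^{C\sigma}\delta$, which gives \eqref{eq:main} when $C_0$ is large.
\end{proof}

\section{Exponents for Gaussian, binomial and Poisson models}\label{se:models}

Write $\mathcal E(T)=|\log Q(T)-\log A(T)|$. All the bounds below hold for every $T$ with $T_j\ge b_j$.

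\begin{corollary}\label{co:gauss}
There are $p_0>0$ and $C$, depending only on $d$, with the following property. Let the $X_i$ be standard normal, let $p\le p_0$, and take $K=n^2/w$. If $\sigma\ge2$ and $\sigma m_j-2\le b_j\le2\sigma m_j$ for all $j$, then
\[
\mathcal E(T)\le N\bigl(p^{8/9}\log^C(1/p)\bigr)^\sigma .
\]
In particular:
\begin{enumerate}
\item[(i)] if $b_j+h_j=3m_j$ for all $j$, then $\mathcal E(T)\le Np^{8/3}\log^C(1/p)$;
\item[(ii)] if $b_j+h_j=3(m_j-1)$ for all $j$, and $m=\min_jm_j\ge3$, then
\[
\mathcal E(T)\le Np^{8/3-16/(9m)}\log^C(1/p).
\]
\end{enumerate}
\end{corollary}

In (ii) the largest box is exactly the largest box of \citet{AP}, and the exponent is greater than $2$.

\begin{proof}
Put $u=n/\sqrt w$, and let $\Phi$ be the standard normal distribution function. Since $p\ge1-\Phi(u)$, the number $u$ is large when $p_0$ is small, and then $p\ge e^{-u^2/2}/(4u)$.

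Take $\theta=2n/(3w)$. Then
\[
\tau=0,\qquad \rho=\tfrac49u^2,\qquad \psi(2\theta)=\tfrac89u^2\le K,
\]
so \eqref{eq:hyp} holds. By \eqref{eq:pbar}, $u^2\le C\log(1/p)$. The first bound follows from Theorem~\ref{th:main} with $k=1$.

For (i) take $\sigma=3-1/K$, and for (ii) take $\sigma=3-2/m-1/K$. In both cases use $p^{-1/K}\le C$.
\end{proof}

For other laws, and $x>0$, define
\[
H=\sup_{\theta>0}\{\theta x-\psi(\theta)\},\qquad
J=\sup_{\theta>0}\{4\theta x-2\psi(\theta)-\psi(2\theta)\}.
\]
The expression defining $J$ equals $3\rho+4\tau$. It also equals
\[
2\bigl(\theta x-\psi(\theta)\bigr)+\bigl(2\theta x-\psi(2\theta)\bigr),
\]
so $J\le3H$. If the law is nondegenerate and $\psi'(2\theta)=x$, then convexity gives
\begin{equation}\label{eq:half}
\tau\ge0,\qquad 3\rho+4\tau=2H+\rho>2H .
\end{equation}
The choice
\begin{equation}\label{eq:b3}
b_j=3(m_j+h_j-1)
\end{equation}
satisfies \eqref{eq:box} with $\sigma=3$ and $k=4$. All the boxes then have sides at most $(3+4/K)m_j+1$.

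\begin{corollary}\label{co:counts}
There are $p_0>0$ and $C$, depending only on $d$, with the following property. Let the $X_i$ be Poisson, or binomial with $n+1$ at most a quarter of the number of trials in a window. Suppose that $n$ is an integer, $n+1>\EE Y$ and $0<p\le p_0$. Take $K=2H$ and $b_j$ as in \eqref{eq:b3}. Then
\[
\mathcal E(T)\le Np^{\gamma}\log^C(1/p),\qquad \gamma=J/H\in(2,3].
\]
\end{corollary}

\begin{proof}
The range of $\gamma$ follows from \eqref{eq:half} and $J\le3H$. \citet{ZS} proved that a binomial variable $Y$ satisfies
\[
\PP(Y>n)\ge1-\Phi(\sqrt{2H})
\]
when $n+1$ lies strictly between its mean and its number of trials. The Poisson case follows by passing to the limit. Hence $H$ is large when $p_0$ is small, and $e^{-H}\le C\sqrt H\,p$.

Let $\theta$ attain $J$, so that $\psi'(\theta)+\psi'(2\theta)=2x$. The function $\psi'$ is convex on $[0,2\theta]$. This is clear in the Poisson case. In the binomial case, the tilted mean at $2\theta$ is at most $\EE Y+2x\le2(n+1)$. So the tilted success probability is at most $1/2$ on $[0,2\theta]$, and $\psi'''\ge0$ there.

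Convexity of $\psi'$ has two consequences. First,
\[
\psi(2\theta)-\psi(\theta)\le\tfrac\theta2\bigl(\psi'(\theta)+\psi'(2\theta)\bigr)=\theta x,
\]
so $\tau\ge0$. Second, since $\psi'(0)=0$, we have $\psi(\theta)\le\psi(2\theta)/4$, so
\[
\psi(2\theta)\le2\rho\le2(\rho+\tau)\le2H=K .
\]
Also $\rho+\tau\ge J/4\ge H/2$. Thus \eqref{eq:hyp} holds, and \eqref{eq:pbar} gives $H\le C\log(1/p)$. Theorem~\ref{th:main} yields $\mathcal E(T)\le N(4H)^{3C_0}e^{-\gamma H}$, which proves the claim.
\end{proof}

In the Poisson model, $\gamma$ depends only on $a=(n+1)/\EE Y$. If $y>1$ solves $y^2+y=2a$, then
\[
\gamma=\frac{4a\log y-y^2-2y+3}{a\log a-a+1}.
\]
Some values are given in Table~\ref{tab:gamma}. The Poisson example of \citet{AP} has $a$ between $6.8$ and $10$.

\begin{table}[ht]
\centering
\caption{The exponent $\gamma$ in the Poisson model, truncated to two decimals}\label{tab:gamma}
\begin{tabular}{cccccc}
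\toprule
$a$ & $\downarrow1$ & $2$ & $3$ & $10$ & $55$\\
\midrule
$\gamma$ & $8/3$ & $2.59$ & $2.56$ & $2.45$ & $2.34$\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}\label{co:general}
Fix a nondegenerate law for $X_0$ with $\Lambda$ finite on $\mathbb R$. Let the window and the threshold vary, with $w\to\infty$. For a suitable $K\to\infty$, the following bounds hold.
\begin{enumerate}
\item[(i)] Suppose that $x/\sqrt w\to\infty$ and $x/w\to0$. If $\sigma\ge2$ is fixed and $\sigma m_j-2\le b_j\le2\sigma m_j$, then $\mathcal E(T)\le Np^{8\sigma/9-o(1)}$.
\item[(ii)] Suppose that $x/w\to\Lambda'(t)$ for some $t>0$, and let $b_j$ be as in \eqref{eq:b3}. Then $\mathcal E(T)\le Np^{\gamma-o(1)}$, where
\[
\gamma=2+\frac{\Lambda(t)-2\Lambda(t/2)}{t\Lambda'(t)-\Lambda(t)}>2 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
In both cases $H\to\infty$. The moderate and large deviation theorems give $p\ge\PP(Y>n)=e^{-(1+o(1))H}$; see \citet[Theorems 3.7.1 and 2.2.3]{DZ}.

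In (i), choose $\theta$ with $\tau=0$. A Taylor expansion gives
\[
\theta\sim\frac{2x}{3w\operatorname{Var}X_0},\qquad \rho\sim\tfrac89H .
\]
In (ii), choose $\theta$ with $\psi'(2\theta)=x$ and use \eqref{eq:half}. In both cases $K=\psi(2\theta)$ and $\rho$ are of order $H$. So \eqref{eq:hyp} eventually holds, and Theorem~\ref{th:main} applies.
\end{proof}

\section{Sharpness in the Gaussian model}\label{se:sharp}

\begin{theorem}\label{th:sharp}
Let the $X_i$ be standard normal, and fix $\sigma\in\{3,\frac92,6,\dots\}$ and $\epsilon>0$. Take $m_j=m$, $h_j=1$, $b_j=b=\lceil\sigma m\rceil$ and $T=(b+2,b,\dots,b)$. For every sufficiently large $m$, and then for every sufficiently large $n$,
\[
\log Q(T)-\log A(T)\ge p^{8\sigma/9+\epsilon}.
\]
\end{theorem}

For fixed $m$ and large $n$, the choice of $K$ in Corollary~\ref{co:gauss} gives $h_j=1$. The exponent in that corollary is therefore the best possible for these $\sigma$.

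\begin{proof}
The difference $\log Q(T)-\log A(T)$ is the quantity $D$ of \eqref{eq:D} with $\alpha=\beta=1$. Put $u=n/\sqrt w$ and $\ell=4\sigma/3$. Then $\ell$ is even and at least $4$.

Let $e_i=\mathbf 1_{W_i}/\sqrt w$. For a set $R$ of windows, let $\pi(R)$ be the probability that all of them exceed, and define
\begin{equation}\label{eq:energy}
E(R)=\min\bigl\{\|g\|^2:\langle g,e_i\rangle\ge1\text{ for }i\in R\bigr\}
=\max_{c\ge0}\Bigl\{2\sum_{i\in R}c_i-\Bigl\|\sum_{i\in R}c_ie_i\Bigr\|^2\Bigr\}.
\end{equation}
The minimizer is unique and equals $g_R=\sum_ic_ie_i$ for any maximizer $c$. For fixed $m$ and $u\to\infty$, the Gaussian large deviation estimates give
\[
\pi(R)=e^{-(E(R)+o(1))u^2/2},\qquad p=e^{-(1+o(1))u^2/2}.
\]

\emph{Step 1: optimal chains.} A \emph{chain} is a sequence of windows of the box, starting in $U$ and ending in $V$, whose projections on the first axis intersect when consecutive and are disjoint otherwise. Let $E^*$ be the least value of $E$ over chains. Call a chain \emph{optimal} if it attains $E^*$.

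Number the windows of a chain $1,\dots,\nu$. Put $r_l=\langle e_l,e_{l+1}\rangle$ and $r_0=r_\nu=0$. The projections cover $b+2$ points, so $\sum_lr_l\le\nu-\sigma$. Taking equal coefficients in \eqref{eq:energy} gives
\begin{equation}\label{eq:89}
E\ge\frac{\nu^2}{\nu+2\sum_lr_l}\ge\frac{\nu^2}{3\nu-2\sigma}=\frac{8\sigma}9+\frac{(3\nu-4\sigma)^2}{9(3\nu-2\sigma)} .
\end{equation}
Call a chain \emph{aligned} if its corners differ only in the first coordinate. There is an aligned chain of $\ell$ windows whose overlaps have lengths alternately $m/2+O(1)$ and $1$. As $m\to\infty$, its value of $E$ tends to $\frac\ell2\cdot\frac43=\frac{8\sigma}9$. Hence $E^*\to8\sigma/9$.

The following limits are taken as $m\to\infty$, uniformly over optimal chains. By \eqref{eq:89}, an optimal chain eventually has exactly $\ell$ windows, and $\sum_lr_l\to\ell/4$. So the vector $c^0=(\frac23,\dots,\frac23)$ attains the maximum in \eqref{eq:energy} up to $o(1)$. Changing its $l$th coordinate by $t$, where $|t|\le\frac23$, changes the objective by
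\[
2t\bigl(1-\tfrac23(1+r_{l-1}+r_l)\bigr)-t^2 .
\]
It follows that $r_{l-1}+r_l\to\frac12$ for every $l$. The Gram matrix $G$ of the chain thus satisfies $\|G-\mathrm{Id}\|\le\frac12+o(1)$, and $G^{-1}\mathbf 1\to c^0$.

Fix a large $m$ and an optimal chain $\Gamma$. By the above, the vectors $e_l$ are linearly independent, $g_\Gamma=\sum_lc_le_l$ with all $c_l>0$, and $\langle g_\Gamma,e_l\rangle=1$ for all $l$.

The chain $\Gamma$ is aligned. Indeed, aligning it does not decrease any $r_l$, so the aligned chain is also optimal and has positive coefficients. If some $r_l$ increased, these coefficients would give $E(\Gamma)>E^*$ in \eqref{eq:energy}.

We next show that
\begin{equation}\label{eq:strict}
\langle g_\Gamma,e_i\rangle<1\quad\text{for every window $i\notin\Gamma$ of the box.}
\end{equation}
Let $y_1<\dots<y_\ell$ be the first coordinates of the corners of $\Gamma$. For a window aligned with $\Gamma$ at position $y\in[y_1,y_\ell]$, the inner product is
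\[
\varphi(y)=\sum_lc_l\bigl(1-|y-y_l|/m\bigr)_+ .
\]
On $[y_l,y_{l+1}]$ every summand is convex, and $\varphi=1$ at both ends. At least one of the windows $l-1$ and $l+2$ exists. Its summand is positive at one end and vanishes near the other, because sums of consecutive overlaps are close to $m/2$. So $\varphi$ is not affine there, and $\varphi<1$ in the interior. A window that is not aligned with $\Gamma$ has inner product $\varphi(y)$ times a factor smaller than $1$. This proves \eqref{eq:strict}.

\emph{Step 2: the leading terms.} By inclusion--exclusion,
\[
q(U\cup M\cup V)\,q(M)-q(U\cup M)\,q(M\cup V)
\]
is the difference of two finite sums of terms $(-1)^{|R|+|R'|}\pi(R)\pi(R')$. The first sum runs over $R\subset U\cup M\cup V$ and $R'\subset M$. The second runs over $R\subset U\cup M$ and $R'\subset M\cup V$.

Join two windows when they overlap, and consider the pairs for which no component of $R\cup R'$ meets both $U$ and $V$. Exchange $R$ and $R'$ on the components that meet $V$. This is a bijection between these pairs in the two sums, and it preserves the terms by independence. So these pairs cancel.

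For each remaining pair, $R\cup R'$ contains a chain $\Gamma$. The pointwise maximum $g_R\vee g_{R'}$ satisfies the constraints of $\Gamma$, so
\[
E^*\le E(\Gamma)\le\|g_R\vee g_{R'}\|^2\le E(R)+E(R').
\]
Suppose that equality holds throughout. Then $\Gamma$ is optimal, $g_R$ and $g_{R'}$ have disjoint supports, and $g_\Gamma=g_R+g_{R'}$. By \eqref{eq:strict}, $R\cup R'=\Gamma$. By linear independence, every window of $\Gamma$ has a positive coefficient in $g_R$ or in $g_{R'}$. Consecutive windows overlap, so one of $R$ and $R'$ is empty. Since $\Gamma$ meets both $U$ and $V$, the pair is $(\Gamma,\emptyset)$ in the first sum. Its sign is $(-1)^\ell=1$.

All the terms of largest exponential order are therefore positive, and every optimal chain gives one. The denominator in \eqref{eq:D} tends to $1$ as $u\to\infty$. Hence $D=p^{E^*+o(1)}$. It remains to choose $m$ so large that $E^*<8\sigma/9+\epsilon$.
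\end{proof}

\section{Conclusions}\label{se:concl}

For the light-tailed models above, eight boxes of about three window lengths determine the distribution of the three-dimensional scan statistic to a higher order than $p^2$. In the Gaussian model the exponent is $8/3$, each further window length adds $8/9$, and this constant is sharp.

The improvement concerns the order of the approximation error. It uses the structure of moving sums and does not cover general $1$-dependent sequences. Unlike the constants of \citet{AP}, ours are not evaluated, and we do not claim a smaller numerical bound for the parameters of their tables. We have treated the values of $Q$ on the small boxes as known. Errors in their logarithms are multiplied by at most $(2K)^dN$, and we have not studied their simulation. Sharpness is proved only for the Gaussian model and the formula \eqref{eq:A}.

\end{document}
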